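# Normalized saliency maps and optimal search for sparse targets with correlated Gaussian stimuli and measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

When distractors and sensory noise are both correlated, an ideal observer searching for several targets must sum over every possible set of target locations. We show that for sparse targets a saliency map with divisive normalization can replace this sum. In our model each of $N$ locations independently holds a target with probability $p$. Distractors are Gaussian, with a bounded covariance spectrum and variances bounded below. Noise is Gaussian, with bounded variances and a private component at each location. We assume no symmetry or decay of the correlations. On target present trials, the pooled map differs from the ideal decision variable by a constant and an error of variance $O(Np^{2+c})$, with $c>0$. As $N\to\infty$ and $p\to0$, the map attains ideal performance whenever that performance stays bounded away from perfect. We also determine how many targets are needed. For stationary distractors on a ring, let $R^2$ be the fraction of a distractor's variance explained by the others. If $R^2<1/2$, the number is of order $\sqrt N$ for every noise covariance in the model. If $R^2>1/2$, increasingly strong uniform noise correlations drive its exponent to $1-R^2$.

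## 1 Introduction

Neighboring parts of a visual scene tend to be alike, and the neurons that encode them share noise. Evidence that one location contains a target therefore depends on what is measured elsewhere. With several targets, it also depends on where the other targets are.

Most ideal observer models of search avoid this difficulty by assuming independence. The optimal decision then pools local likelihood ratios, and can be approximated by a network with divisive normalization (Ma et al., 2011). A separate tradition describes search using a *saliency map*, which scores how much each location departs from its context (Itti et al., 1998; Rosenholtz, 1999; Li, 2002). Such maps are easy to compute, but it is not obvious how much information they discard.

Bhardwaj et al. (2015) derived the ideal observer when all pairs of distractors share one correlation coefficient, and all pairs of measurement errors share another. Their decision variable is a sum over all target sets. They found that noise correlations matter most when distractors are strongly correlated, and expected the same to hold for more general structured stimuli. They did not treat heterogeneous correlations. This leaves two questions: what must an optimal observer compute for general correlations, and how structured must a scene be before noise correlations have a large effect?

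Here we answer both questions for large displays with sparse, independently placed targets. Our main assumptions are that stimuli and noise are Gaussian, that the distractor covariance has bounded spectrum, and that some noise is private to each location. We prove that the sum over target sets reduces to two linear filters, a pointwise nonlinearity, normalization within pools of bounded size, and summation. We then find the number of targets needed for detection. We also find the limiting psychometric function in two regimes.

The closest mathematical results concern sparse mixtures. For independent observations the likelihood ratio is a product, and its thresholds and limit laws are well understood (Ingster, 1997; Cai et al., 2011; Arias-Castro and Huang, 2018; Ditzhaus and Janssen, 2018). For mean shifts in correlated noise, detection boundaries or rates are known under polynomial decay of correlations (Hall and Jin, 2010), incoherence (Arias-Castro et al., 2011), or equal correlations (Kotekal and Gao, 2021). Those results locate a threshold without approximating the likelihood ratio at it. The cost of computing the Bayes rule under general dependence remains an obstacle in multiple testing (Ghosh and Chakrabarti, 2026). In our task a target *replaces* a correlated distractor. We approximate both the likelihood ratio and the posterior probabilities, with error bounds valid at every $N$.

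## 2 Model description

A display has $N\ge2$ locations. Distractor values are drawn as $\mathbf s\sim\mathcal N(0,\Sigma_s)$. At locations in a set $L$ they are replaced by targets, which have value $0$. Let $J_L$ be the diagonal matrix with zeros on $L$ and ones elsewhere. The observer measures $\mathbf x=J_L\mathbf s+\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(0,\Sigma_x)$ is independent of $\mathbf s$. Given $L$, the measurement is a centered Gaussian vector with covariance

$$C_L=\Sigma_x+J_L\Sigma_sJ_L .$$

We denote its law, expectation and density by $P_L$, $E_L$ and $f_L$. We set $C=C_\emptyset$ and $K=C^{-1}$.

Target absent and target present trials are equally likely. On absent trials $L=\emptyset$. On present trials each location belongs to $L$ independently with probability $p\le1/2$. Thus $n=Np$ is the *expected* number of targets, whereas Bhardwaj et al. (2015) fix the number. We write $P_0$ and $P_1$ for the laws on the two types of trial. The ideal observer reports "present" when

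$$d_{\rm TD}(\mathbf x)=\log\sum_{L}p^{|L|}(1-p)^{N-|L|}\frac{f_L(\mathbf x)}{f_\emptyset(\mathbf x)}\tag{2.1}$$

is positive. We denote this observer's proportion correct by ${\rm PC}$.

Throughout we assume that, for a constant $M$ independent of $N$,

$$\|\Sigma_s\|\le M,\qquad (\Sigma_s)_{ii}\ge 1/M,\qquad \Sigma_x\succeq I/M,\qquad (\Sigma_x)_{ii}\le M.\tag{2.2}$$

Here $\|\cdot\|$ is the operator norm. The third condition says that each measurement contains some private noise. The remaining noise may be correlated in any way. In particular, (2.2) allows noise of variance $\sigma_x^2$ with any fixed uniform correlation $\rho_x\in[0,1)$. The first condition allows strong and heterogeneous distractor correlations, but excludes a fixed positive correlation among all distractors.

## 3 Results

We first describe the strategy of the ideal observer, and then its performance. Proofs are in the appendices.

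### 3.1 The strategy of the ideal observer

Define the *saliency* of location $i$ as the odds that it holds the only target, against there being no target:

$$w_i=r\,g_i,\qquad g_i=f_{\{i\}}/f_\emptyset,\qquad r=p/(1-p).$$

The function $\log g_i$ is an explicit quadratic in the two filter outputs $(K\mathbf x)_i$ and $(\Sigma_sK\mathbf x)_i$; see Eq. (A.2). We measure the coupling between two locations by

$$\omega_{ij}=|(\Sigma_s)_{ij}|+|K_{ij}|+|(\Sigma_sK)_{ij}|+|(K\Sigma_s)_{ij}|+|(\Sigma_sK\Sigma_s)_{ij}|.$$

For a fixed $\delta>0$, the *pool* of $i$ is $B_i=\{i\}\cup\{j:\omega_{ij}>\delta\}$. All five matrices above have bounded norm, so $\sum_j\omega_{ij}^2$ is bounded. Pool sizes are therefore bounded independently of $N$. The normalized map $q_i$ and its pooled output $d_{\rm SM}$ are

$$W_i=\sum_{j\in B_i}w_j,\qquad q_i=\frac{w_i}{1+W_i},\qquad d_{\rm SM}(\mathbf x)=\sum_{i=1}^N\frac{w_i}{W_i}\log(1+W_i).\tag{3.1}$$

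**Theorem 1.** *Assume (2.2). There are $c,\delta_0>0$, depending only on $M$, with the following property. For each $\delta\in(0,\delta_0]$ there is a constant $\kappa=\kappa(M,\delta)$ such that, for all $N$, all $p\le1/2$ and all $i$,*

$$E_1\big(P_1(i\in L\mid\mathbf x)-q_i\big)^2\le\kappa\,p^{2+c},\tag{3.2}$$

$$E_1\big(d_{\rm TD}-d_{\rm SM}+\theta\big)^2\le\kappa\,Np^{2+c}.\tag{3.3}$$

*Here $\theta=E_1(d_{\rm SM}-d_{\rm TD})$ does not depend on the measurements.*

The posterior probability in (3.2) has mean square at least $p^2$. The normalized map thus reproduces it with vanishing relative error as $p\to0$. The error in (3.3) vanishes for $n=o(N^{(1+c)/(2+c)})$, a range that extends beyond $\sqrt N$.

Each step in Eq. (3.1) has a simple meaning.

1. A target at $i$ does not change the distribution of the other measurements. Hence $g_i$ compares two predictions of $x_i$ from its context, one for a target and one for a distractor.
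2. A single target can make several coupled locations salient. Division by the pooled saliency makes these locations compete to explain the same evidence.
3. A group of locations that share one pool contributes a single term $\log(1+W)$ to the decision.

Once the filters are known, $d_{\rm SM}$ takes $O(N^2)$ operations per trial. The sum in Eq. (2.1) has $2^N$ terms.

### 3.2 The number of targets needed for detection

Let $\lambda_i\ge1$ be the largest factor by which a target at $i$ multiplies the variance of a linear combination of the measurements. This is the top eigenvalue of $KC_{\{i\}}$. Let $e_i$ be the $i$th coordinate vector and $u_i=\Sigma_se_i-\frac12(\Sigma_s)_{ii}e_i$. Then $C-C_{\{i\}}=e_iu_i^T+u_ie_i^T$, so

$$\lambda_i=1-u_i^TKe_i+\sqrt{K_{ii}\,u_i^TKu_i}.\tag{3.4}$$

With $Z$ a standard normal variable, set

$$h_i=p\,E\min\{1,\;p\,e^{(\lambda_i-1)Z^2/2}\},\qquad H=\sum_ih_i .$$

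**Theorem 2.** *Assume (2.2), fix $\delta\le\delta_0$, and let $N\to\infty$ and $p\to0$.*

*(a) If $H\to0$, then ${\rm PC}\to1/2$.*

*(b) If $H$ is bounded, then $\limsup{\rm PC}<1$. Moreover, $d_{\rm TD}-d_{\rm SM}+\theta\to0$ in probability under both $P_0$ and $P_1$. Reporting "present" when $d_{\rm SM}>\theta$ is correct with probability ${\rm PC}-o(1)$.*

*(c) If $H\to\infty$, then ${\rm PC}\to1$.*

Thus the map is asymptotically optimal whenever ideal performance stays bounded away from perfect. In case (c), the proof obtains vanishing error by pooling simpler functions of the same filter outputs.

### 3.3 When measurement correlations change the effect of set size

We call $n^*$ a *threshold* if ${\rm PC}\to1/2$ when $n/n^*\to0$, and ${\rm PC}\to1$ when $n/n^*\to\infty$ with $n=o(N)$. For invertible $\Sigma_s$, let

$$R_i^2=1-\frac{1}{(\Sigma_s)_{ii}(\Sigma_s^{-1})_{ii}}$$

be the fraction of the variance of distractor $i$ explained by the other distractors.

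**Corollary 3.** *Assume (2.2).*

*(a) Suppose all $\lambda_i$ equal $\lambda$, which may depend on $N$ and has a limit other than $2$. Then a threshold is*

$$n^*=\begin{cases}\sqrt N,&\lim\lambda<2,\\ N^{1/\lambda}(\log N)^{(\lambda-1)/(2\lambda)},&\lim\lambda>2.\end{cases}$$

*(b) Suppose $\Sigma_s$ is invertible and $R_i^2\le R^2<1$ for all $i$ and $N$. Then $\lambda_i\le1/(1-R^2)$ for every $\Sigma_x$. If $R^2<1/2$, then $\sqrt N$ is a threshold. If $R^2>1/2$, then ${\rm PC}\to1/2$ for $n=O(N^{1-R^2})$.*

*(c) Let $\Sigma_s$ be circulant with eigenvalues $\hat S(2\pi j/N)$, for a fixed positive, continuous, even and $2\pi$-periodic function $\hat S$ with average $\sigma_s^2$. Let the noise have variance $\sigma_x^2$ and uniform correlation $\rho_x\in[0,1)$. Set $t=\sigma_x^2(1-\rho_x)$ and $\beta=t+\sigma_s^2/2$, and let $k$ be the average of $1/(\hat S+t)$. Then*

$$\lim_{N\to\infty}\lambda_i=\beta k+\sqrt{\beta^2k^2-tk}.\tag{3.5}$$

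*This limit is nondecreasing in $\rho_x$. As $\rho_x\to1$ it tends to $1/(1-R^2)$, where $R^2=\lim_N R_i^2$.*

For independent observations whose variance is inflated by a factor $\lambda$, the exponent $\min(1/2,1/\lambda)$ is known (Cai et al., 2011; Arias-Castro and Huang, 2018). In search, a target *reduces* the variance of its own measurement. Inflation occurs only because the target breaks the structure of the scene. With independent distractors, $\lambda_i=1$ for any noise.

We refer to the regime $\lambda>2$ as *pop-out*. For stationary distractors, noise correlations can produce pop-out if $R^2>1/2$, and cannot if $R^2<1/2$.

As an example, let the limiting distractor correlation at distance $j$ be $0.8^{|j|}$, and let $\sigma_x=\sigma_s$. With independent noise, Eq. (3.5) gives $\lambda\approx1.68$, so the threshold is $\sqrt N$. With $\rho_x=0.9$ and the same noise variance, $\lambda\approx3.26$, and the exponent falls to about $0.31$. As $\rho_x\to1$ it approaches $9/41\approx0.22$.

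### 3.4 The psychometric function

Let $\zeta_i$ be the linear combination of measurements whose variance is multiplied by $\lambda_i$, scaled to unit variance under $P_0$. Write $\Delta_i=C-C_{\{i\}}$, and let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Assume (2.2) and let $N\to\infty$.*

*(a) If $\limsup\max_i\lambda_i<2$ and $n=O(\sqrt N)$, then ${\rm PC}=\Phi(d'/2)+o(1)$, where*

$$d'^{\,2}=p^2\sum_{i,j}\Big[\det(I-K\Delta_iK\Delta_j)^{-1/2}-1\Big].\tag{3.6}$$

*(b) Suppose both covariances are circulant, $\lambda_i\to\lambda>2$, and $\limsup\max_{i\ne j}|E_0\zeta_i\zeta_j|<1$. Suppose $p$ is such that $NP_0(w_1>1)\to a\in(0,\infty)$. Let $\{y_k\}$ be a Poisson process on $(0,\infty)$ with intensity $\nu$, where $\nu(y,\infty)=ay^{-\lambda/(\lambda-1)}$. Then under $P_0$, $d_{\rm TD}$ converges in law to*

$$\ell=\lim_{\epsilon\to0}\Big[\sum_{y_k>\epsilon}\log(1+y_k)-\int_\epsilon^\infty y\,d\nu(y)\Big],$$

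*and ${\rm PC}\to1-\frac12E\min(1,e^\ell)$.*

In the first regime, decisions rest on weak evidence from many locations. In the second, the few most salient locations each contribute evidence of order one.

## 4 Discussion

Saliency maps and divisive normalization are usually introduced as models of neural circuits (Li, 2002; Carandini and Heeger, 2012). Divisive interactions have also been derived from competition between explanations of the input (Lochmann et al., 2012). We have shown that, in our model, these operations implement the ideal observer with an error bound that is uniform over all correlation structures satisfying (2.2).

Similarity among distractors is known to aid search (Duncan and Humphreys, 1989), and people take distractor correlations into account (Bhardwaj et al., 2016). Corollary 3 gives a sharp form to the suggestion of Bhardwaj et al. (2015) that noise correlations matter most in structured scenes. Below $R^2=1/2$ they change the threshold by at most a constant factor. Above it they can change its exponent.

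The private noise cannot simply be dropped. With independent distractors and $\rho_x=1$, two targets give identical measurements. Performance is then asymptotically perfect as soon as $n\to\infty$, although $H=n^2/N$ may vanish.

Our assumptions also exclude distractor fluctuations shared by the whole display. In the equal-correlation model, conditioning on the common stimulus and noise terms makes the locations independent. The likelihood ratio is then a two-dimensional average of products. We have not treated scenes that combine such global modes with local structure, non-Gaussian scenes, or unknown covariances. Finally, our constants are not optimized, and the results do not describe displays of only a few items.

## Appendix A. The effect of adding one target

We write $S=\Sigma_s$, $I_L=I-J_L$, $K_L=C_L^{-1}$ and $|v|_C^2=v^TCv$. We abbreviate $F\cup\{j\}$ as $F\cup j$. Constants hidden by $\lesssim$ depend only on $M$, $\delta$, the order of any moment involved, and any bounds in the hypotheses. The exponent $c\in(0,1)$ depends only on $M$, and may decrease from line to line.

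By (2.2), for every $L$,

$$\Sigma_x\preceq C_L\preceq(1+M^2)\Sigma_x,\qquad\|K_L\|\le M.\tag{A.1}$$

In particular, the covariance of $K_F\mathbf x$ has bounded norm under every $P_L$.

For $j\notin F$ define the $N\times2$ matrix $A_j^F=[\,e_j,\ J_FSe_j\,]$, and

$$\Omega_j=\begin{pmatrix}-S_{jj}&1\\1&0\end{pmatrix},\qquad G_j^F=(A_j^F)^TK_FA_j^F,\qquad V_j^F=(A_j^F)^TK_F\mathbf x,$$

$$Q_j^F=-\Omega_j(I-G_j^F\Omega_j)^{-1},\qquad U_j^F=Q_j^FV_j^F .$$

Also set $g_j^F=f_{F\cup j}/f_F$, $w_j^F=rg_j^F$ and $m_j^F=\min(1,w_j^F)$. We omit the superscript when $F=\emptyset$.

Suppressing indices, $C_{F\cup j}=C_F-A\Omega A^T$. The Woodbury formula gives $K_{F\cup j}=K_F-K_FAQA^TK_F$, and hence

$$g_j^F=\det(I-G\Omega)^{-1/2}\exp\big(\tfrac12V^TQV\big).\tag{A.2}$$

The determinant equals $\det C_{F\cup j}/\det C_F$. It is bounded above and below, by (A.1) and because the perturbation has rank at most two. Thus $Q$ is bounded. It follows that $V_j^F$, $U_j^F$ and $\log g_j^F$ have bounded moments of every order under every $P_L$.

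Let $y=K_L\mathbf x$. The Woodbury formula also gives $U_j^{L\setminus j}=-\big((SJ_Ly)_j,\ y_j\big)^T$ for $j\in L$. Since $C-C_L=I_LSJ_L+SI_L$, we obtain

$$\nabla\log\frac{f_L}{f_\emptyset}=-K(C-C_L)y=K\sum_{j\in L}A_jU_j^{L\setminus j}.\tag{A.3}$$

Since $\sum_jA_jA_j^T=I+S^2$, any vectors $a_j\in\mathbb R^2$ satisfy

$$\Big|K\sum_jA_ja_j\Big|_C^2\lesssim\sum_j|a_j|^2.\tag{A.4}$$

We measure the influence of a set $F$ on location $j$ by $\varepsilon_j(F)^2=\sum_{k\in F}\omega_{jk}^2$. This quantity is bounded, and $E_1\varepsilon_j(L)^2\lesssim p$.

**Lemma A1.** *For $j\notin F$, every $L$ and every finite $b\ge1$,*

$$\|U_j^F-U_j\|_{L^b(P_L)}+\|\log g_j^F-\log g_j\|_{L^b(P_L)}\lesssim\varepsilon_j(F).\tag{A.5}$$

*If $|O|\le1$ and $F\cap O=\emptyset$, then for all $j,k$,*

$$\|{\rm Cov}_{F\cup O}(V_j,V_k)-{\rm Cov}_O(V_j,V_k)\|\lesssim\sum_{l\in\{j,k\}\cup O}\varepsilon_l(F)^2.\tag{A.6}$$

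*The constants do not depend on $\delta$.*

*Proof.* Write $\Delta_F=C-C_F=SI_F+I_FS-I_FSI_F$. By the definition of $\omega$, each of $I_FSe_j$, $I_FKA_j$ and $I_FSKA_j$ has norm at most $\varepsilon_j(F)$. Therefore the bracket in

$$K_FA_j^F-KA_j=K_F\big[(A_j^F-A_j)+\Delta_FKA_j\big]$$

has norm $\lesssim\varepsilon_j(F)$. The same bound follows for $G_j^F-G_j$, for $Q_j^F-Q_j$, and for $V_j^F-V_j$ in $L^b(P_L)$. This gives (A.5).

For (A.6), multiply $C_O-C_{F\cup O}=\Delta_F-I_OSI_F-I_FSI_O$ by $A_j^TK$ on the left and $KA_k$ on the right. Since $I_F^2=I_F$, each resulting term contains two of the small factors listed above. ∎

**Lemma A2.** *There are $c,\delta_0>0$, depending only on $M$, such that the following hold for $\delta\le\delta_0$.*

*(a) If $|L'\triangle L''|\lesssim1$, then $E_L(f_{L'}/f_{L''})^c\lesssim1$ for every $L$. In particular, $E_F(g_j^F)^{1+c}=E_{F\cup j}(g_j^F)^c\lesssim1$.*

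*(b) If $\varepsilon_j(F)\le2\delta$, then $E_Fg_j^{1+c}\lesssim1$.*

*(c) If $k\notin B_j$ and $\varepsilon_j(F),\varepsilon_k(F)\le2\delta$, then $E_F(g_jg_k)^{1+c}\lesssim1$. If also $l\notin F$ and $\varepsilon_l(F)\le2\delta$, then $E_{F\cup l}(g_jg_k/g_l)^{1+c}\lesssim1$.*

*Proof.* Use coordinates that are standard normal under $P_L$. Then $\log(f_{L'}/f_{L''})$ is a bounded constant plus a quadratic form of bounded rank. By (A.1), the eigenvalues of this form are bounded in terms of $M$ alone. This proves (a).

The other parts use the following *stability property*. For $Y\sim\mathcal N(0,G)$ and symmetric $Q$,

$$E\exp(\tfrac b2Y^TQY)=\det(I-bG^{1/2}QG^{1/2})^{-1/2}$$

if the top eigenvalue of $G^{1/2}QG^{1/2}$ is below $1/b$. Otherwise the expectation is infinite. In bounded dimension, this eigenvalue is uniformly continuous on bounded sets of pairs $(G,Q)$. Thus finiteness at exponent $b$ gives a uniform bound at any fixed smaller positive exponent, for all covariances within a small fixed distance of $G$.

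Part (b) now follows from (a) and (A.6).

For (c), a fixed power of $g_jg_k$ greater than one would be integrable under $P_0$ if $V_j$ and $V_k$ were independent. Their cross-covariance has norm at most $\omega_{jk}\le\delta$. Stability therefore gives $E_0(g_jg_k)^{1+c}\lesssim1$. After decreasing $c$, Hölder's inequality and (a) give

$$E_{\{l\}}(g_jg_k/g_l)^{1+c}=E_0\big[(g_jg_k)^{1+c}g_l^{-c}\big]\lesssim1.$$

Stability and (A.6) transfer these two bounds to $P_F$ and $P_{F\cup l}$. ∎

Join $i$ and $j$ when $j\in B_i$; this relation is symmetric. Let $\mathcal B_i$ be the set of locations within three steps of $i$. Its size is bounded. Call $L$ *regular at $i$* if $|L\cap\mathcal B_i|\le1$ and $\varepsilon_j(L\setminus B_j)\le2\delta$ for all $j\in\mathcal B_i$. Then

$$P_1(L\text{ is not regular at }i)\lesssim p^2.\tag{A.7}$$

Indeed, the first condition fails with probability $\lesssim p^2$. For the second, $\varepsilon_j(L\setminus B_j)^2$ is a sum of terms $\omega_{jk}^2\le\delta^2$. If it exceeds $4\delta^2$, then the sum of $\omega_{jk}^2\omega_{jk'}^2$ over ordered pairs of distinct $k,k'\in L\setminus B_j$ exceeds $12\delta^4$. That sum has mean $\lesssim p^2$, so Markov's inequality applies.

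## Appendix B. Derivation of Theorem 1

We show that $d_{\rm TD}$ and $d_{\rm SM}$ have nearly the same gradient. A Poincaré inequality for the mixture $P_1$ then shows that their difference is nearly constant.

### B.1 A Poincaré inequality on target present trials

Splitting a variance within and between components is a standard approach to mixtures (Chafaï and Malrieu, 2010). Here there are $2^N$ components, and we need a constant independent of $N$.

**Lemma B1.** *If $\phi$ is smooth with polynomially bounded gradient, then ${\rm Var}_1\phi(\mathbf x)\lesssim E_1|\nabla\phi|_C^2$.*

*Proof.* The Gaussian Poincaré inequality and (A.1) give ${\rm Var}_L\phi\lesssim E_L|\nabla\phi|_C^2$. It remains to bound the variance of $E_L\phi$ over $L$. By the Efron–Stein inequality, this is at most

$$p(1-p)\sum_iE\big(E_{F\cup i}\phi-E_F\phi\big)^2,\qquad F=L\setminus i.\tag{B.1}$$

Fix $i$ and $F$, and suppress them from the notation. For $t\in[0,1]$, let $P^t$ be the centered Gaussian law with precision matrix

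$$K^t=(1-t)K_F+tK_{F\cup i}=K_F-tK_FAQA^TK_F .$$

As before, $\det(I-tQG)=\det K^t/\det K_F$ is bounded above and below. So the density of $P^t$ is a bounded multiple of $f_F^{1-t}f_{F\cup i}^t$, which is at most $f_F+f_{F\cup i}$.

From $K^tA=K_FA(I-tQG)$ we get $(K^t)^{-1}K_FA=A(I-tQG)^{-1}$. Gaussian integration by parts then gives

$$\frac d{dt}E^t\phi=\frac12E^t\big[\nabla\phi^TA(I-tQG)^{-1}U\big].$$

The inverse matrix and $E^t|U|^2$ are bounded. By the Cauchy–Schwarz inequality,

$$p(1-p)(E_{F\cup i}\phi-E_F\phi)^2\lesssim\big[(1-p)E_F+pE_{F\cup i}\big]\,|A^T\nabla\phi|^2.$$

Averaging over $F$ bounds (B.1) by a constant times $E_1\sum_i|(A_i^{L\setminus i})^T\nabla\phi|^2$. Finally, for every $L$ and $v$,

$$\sum_i|(A_i^{L\setminus i})^Tv|^2\lesssim|v|^2+|SJ_Lv|^2\lesssim|v|_C^2.\qquad∎$$

### B.2 Estimates at a single location

Let $\pi_i=P_1(i\in L\mid\mathbf x)$. Regarding $d_{\rm SM}$ as a function of $(w_1,\dots,w_N)$, let $\tilde q_i=w_i\,\partial d_{\rm SM}/\partial w_i$.

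**Lemma B2.** *For every $i$,*

$$E_1\big|E_1\big[\mathbf 1_{i\in L}(U_i^{L\setminus i}-U_i)\mid\mathbf x\big]\big|^2\lesssim p^{2+c},\tag{B.2}$$

$$E_1(\pi_i-q_i)^2\lesssim p^{2+c},\tag{B.3}$$

$$E_1(\tilde q_i-q_i)^2+E_0(\tilde q_i-q_i)^2\lesssim p^{2+c}.\tag{B.4}$$

*The last two bounds also hold with a factor $|U_i|^2$ inside the expectations.*

*Proof.* **A preliminary bound.** Let $O=\{i\}$ or $O=B_i$. Set $F=L\setminus O$ and $\varepsilon^2=\sum_{j\in O}\varepsilon_j(F)^2$. Suppose $\eta$ satisfies $\|\eta\|_{L^b(P_L)}\lesssim\varepsilon$ for all $L$ and all finite $b$. By Lemma A2(a) and Hölder's inequality,

$$E_L(m_i^F\eta)^2\lesssim\begin{cases}p^{1+c}\varepsilon^2,&L\cap O=\emptyset,\\ p^c\varepsilon^2,&L\cap O\ne\emptyset.\end{cases}$$

The second event has probability $\lesssim p$ and is independent of $F$. Also $E\varepsilon^2\lesssim p$. Hence

$$E_1(m_i^F\eta)^2\lesssim p^{2+c}.\tag{B.5}$$

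When $O=B_i$, (B.5) also holds with $m_i$ in place of $m_i^F$. The bound $p^c\varepsilon^2$ holds for every $L$, by Lemma A2(a). If $L\cap O=\emptyset$ and $L$ is regular at $i$, Lemma A2(b) gives the bound $p^{1+c}\varepsilon^2$. By (A.7), irregular sets contribute $\lesssim p^{2+c}$.

**Proof of (B.2).** With $F=L\setminus i$,

$$P_1(i\in L\mid\mathbf x,F)=\frac{w_i^F}{1+w_i^F}\le m_i^F.$$

Condition first on $(\mathbf x,F)$ and apply Jensen's inequality. Then use (B.5) with $\eta=|U_i^F-U_i|$, which is allowed by (A.5).

**Proof of (B.3).** Let $F=L\setminus B_i$. By Jensen's inequality it suffices to prove the bound with $\pi_i$ replaced by $\pi_i^F=P_1(i\in L\mid\mathbf x,F)$. Define

$$q_i^F=\frac{w_i^F}{1+\sum_{j\in B_i}w_j^F},\qquad\rho=P_1(|L\cap B_i|\ge2\mid\mathbf x,F).$$

The number $q_i^F$ is the probability that $i\in L$ given $\mathbf x$, $F$ and $|L\cap B_i|\le1$. So $|\pi_i^F-q_i^F|\le\rho$. Moreover,

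$$\rho\le\min\Big\{1,\ r^2\sum_{O\subset B_i}f_{F\cup O}/f_F\Big\}.$$

Lemma A2(a) gives $E_L\rho\lesssim p^c$ for every $L$. Therefore

$$E_1\rho^2=E_1\big[\rho\,\mathbf 1_{|L\cap B_i|\ge2}\big]\lesssim p^{2+c}.$$

Now let $\eta=\max_{j\in B_i}|\log g_j^F-\log g_j|$. The ratio $q_i^F/q_i$ lies in $[e^{-2\eta},e^{2\eta}]$. Hence $|q_i^F-q_i|\le2\eta(m_i^F+m_i)$. Eq. (A.5) and the two versions of (B.5) complete the proof of (B.3).

**Proof of (B.4).** Let

$$\psi(W)=\frac{\log(1+W)}W=\int_0^1\frac{dt}{1+tW}.$$

Since $\psi+W\psi'=1/(1+W)$, and $j\in B_i$ exactly when $i\in B_j$,

$$\tilde q_i-q_i=\sum_{j\in B_i\setminus i}w_iw_j\big(\psi'(W_j)-\psi'(W_i)\big).$$

Fix $j\in B_i\setminus i$. Let $a$ be the total saliency in $B_i\cap B_j$, and $e$ the total in $B_i\triangle B_j$. Then $a\ge w_i+w_j$, and both $W_i$ and $W_j$ lie in $[a,a+e]$. The integral formula shows that $|\psi'|$ is decreasing, and that

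$$|\psi'(a+e)|\ge\frac{|\psi'(a)|}{(1+e)^2},\qquad|\psi'(a)|\lesssim\frac{1+\log(1+a)}{(1+a)^2}.$$

It follows that

$$|\tilde q_i-q_i|\lesssim\big(1+\log(1+W_i)\big)\sum_{j\in B_i\setminus i}\ \sum_{k\in B_i\triangle B_j}Y_{jk},\qquad Y_{jk}=\frac{w_iw_jm_k}{(1+a)^2}.$$

Fix $j$ and $k$, and let $j'\in\{i,j\}$ be the index with $k\notin B_{j'}$. Then

$$Y_{jk}\le\min(m_i,m_j)\le1,\qquad Y_{jk}\le\frac{w_{j'}w_k}{1+a}.$$

The pools of $i$, $j$ and $k$ are contained in $\mathcal B_i$. We distinguish three cases.

- *$L$ is not regular at $i$.* This has probability $\lesssim p^2$. Lemma A2(a) gives $E_LY_{jk}^2\lesssim p^c$.
- *$L$ is regular and misses $\mathcal B_i$.* Lemma A2(c) gives $E_LY_{jk}^2\le E_L(w_{j'}w_k)^{1+c}\lesssim p^{2+c}$. This case includes $L=\emptyset$.
- *$L$ is regular and $L\cap\mathcal B_i=\{l\}$.* This has probability $\lesssim p$. If $l\notin B_i$ or $l\notin B_j$, apply Lemma A2(b) at $i$ or $j$, respectively, to get $E_LY_{jk}^2\lesssim p^{1+c}$. Otherwise $a\ge w_l$, so $Y_{jk}\le r\,g_{j'}g_k/g_l$. Lemma A2(c) with $F=L\setminus l$ gives the same bound.

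Thus $E_1Y_{jk}^2+E_0Y_{jk}^2\lesssim p^{2+c}$. The variables $\log(1+W_i)$ and $|U_i|$ have bounded moments of every order, while $Y_{jk}$ and $|\pi_i-q_i|$ are at most one. Hölder's inequality lets us insert these factors at the cost of decreasing $c$. ∎

### B.3 Comparing the gradients

Eq. (3.2) is (B.3). To prove (3.3), note that $\nabla d_{\rm TD}$ is the posterior mean of (A.3). Therefore

$$\nabla d_{\rm TD}=K\sum_iA_i\,E_1\big[\mathbf 1_{i\in L}U_i^{L\setminus i}\mid\mathbf x\big],\qquad\nabla d_{\rm SM}=K\sum_iA_i\,\tilde q_iU_i.\tag{B.6}$$

The coefficients of $KA_i$ differ by

$$E_1\big[\mathbf 1_{i\in L}(U_i^{L\setminus i}-U_i)\mid\mathbf x\big]+(\pi_i-q_i)U_i+(q_i-\tilde q_i)U_i .$$

Eq. (A.4) and Lemma B2 give

$$E_1|\nabla(d_{\rm TD}-d_{\rm SM})|_C^2\lesssim Np^{2+c}.\tag{B.7}$$

Lemma B1 now yields (3.3). ∎

## Appendix C. Asymptotic analysis of performance

Here we prove Theorem 2.

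### C.1 Two coordinates for each location

The matrix $\Delta_i$ has at most one eigenvalue of each sign. Thus $KC_{\{i\}}$ has eigenvalues $\lambda_i\ge1\ge\lambda_i'$, and all its other eigenvalues equal $1$. Both are bounded above and below by (A.1). The Rayleigh quotient at $e_i$ gives $\lambda_i'\le(\Sigma_x)_{ii}/C_{ii}$, so $\lambda_i'$ is bounded away from $1$.

Let $\zeta_i,\zeta_i'$ be the corresponding coordinates, which are independent standard normals under $P_0$. Then

$$g_i=\gamma_{\lambda_i}(\zeta_i)\,\gamma_{\lambda_i'}(\zeta_i'),\qquad\gamma_\lambda(z)=\lambda^{-1/2}e^{(1-1/\lambda)z^2/2},\tag{C.1}$$

and the second factor is bounded. Changing measure to $P_{\{i\}}$ gives

$$E_0[w_im_i]+E_0[w_i\log(1+w_i)]\lesssim h_i.\tag{C.2}$$

For the second term we used $\log(1+y)\le\min(1,y)+(\log y)_+$, and $E(Z^2-t)_+\le2P(Z^2>t)$ for $t\ge0$.

Let $\mathcal H=\{i:\lambda_i\ge3/2\}$. We always have $h_i\ge p^2$, so $Np^2\le H$. For $i\notin\mathcal H$ we also have $h_i\lesssim p^2$.

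The eigenvector equation shows that $\zeta_i'$ is a linear combination of the entries of $V_i$ with bounded coefficients. The same holds for $\zeta_i$ when $i\in\mathcal H$. Hence (A.6) applies to these coordinates.

We also need a variance bound, proved by a standard Hermite expansion (compare Arcones, 1994).

**Lemma C1.** *Let $\phi_i$ be square integrable functions of $\zeta_i'$, or of $(\zeta_i,\zeta_i')$ when $i\in\mathcal H$. Then ${\rm Var}_L\sum_i\phi_i\lesssim\sum_i{\rm Var}_L\phi_i$ for every $L$.*

*Proof.* Write the argument of $\phi_i$ as $\Gamma_iz$, with $z$ standard normal under $P_L$. By (A.1) and (A.4), $\Gamma_i\Gamma_i^T$ is bounded below and $\sum_i\Gamma_i^T\Gamma_i$ is bounded above. So the projections $\Pi_i$ onto the row spaces of the $\Gamma_i$ have a bounded sum.

On Hermite polynomials of degree $k\ge1$, conditional expectation given $\Gamma_iz$ acts as $\Pi_i^{\otimes k}\preceq\Pi_i\otimes I^{\otimes(k-1)}$. Hence $\sum_i\|E[\phi\mid\Gamma_iz]\|_2^2\lesssim\|\phi\|_2^2$ for centered $\phi$. Center the $\phi_i$ and take $\phi=\sum_i\phi_i$. The claim follows by applying the Cauchy–Schwarz inequality to $\|\phi\|_2^2=\sum_i\langle\phi_i,E[\phi\mid\Gamma_iz]\rangle$. ∎

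### C.2 Bounded $H$

**Lemma C2.** *If $H\lesssim1$, then*

$$E_0|d_{\rm SM}-E_0d_{\rm SM}|\lesssim\sqrt H,\qquad E_0|\nabla d_{\rm SM}|_C^2\lesssim\log N,\qquad|E_1d_{\rm SM}-E_0d_{\rm SM}|\lesssim H .$$

*Proof.* Let $D_i=w_i\psi(W_i)$, so that $d_{\rm SM}=\sum_iD_i$ and $0\le D_i\le\log(1+w_i)$.

*First bound.* We have

$$0\le w_i-D_i\le\sum_{j\in B_i}w_im_j\le\sum_{j\in B_i}(w_im_i+w_jm_j),\qquad0\le w_i-m_i\le w_im_i .$$

By (C.2), $d_{\rm SM}$ is within $O(H)$, in $L^1(P_0)$, of $\sum_{i\in\mathcal H}m_i+\sum_{i\notin\mathcal H}w_i$. The first sum has variance $\lesssim H$ by Lemma C1. By the Gaussian Poincaré inequality and (A.4), the second has variance

$$\lesssim p^2\sum_{i\notin\mathcal H}E_0\big[g_i^2|U_i|^2\big]\lesssim Np^2,$$

since $g_i\lesssim e^{\zeta_i^2/6}$ outside $\mathcal H$.

*Second bound.* By (B.6), (A.4) and Lemma B2, the expectation is $\lesssim Np^{2+c}+\sum_iE_0[m_i^2|U_i|^2]$. Split each term according to whether $|U_i|^2$ exceeds a large multiple of $\log N$. Then use the Gaussian tail bound and (C.2).

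*Third bound.* We use Gaussian interpolation. In bounded dimension, changing a covariance changes $E\phi$ by at most a constant times the norm of the change times $\sup E\|\nabla^2\phi\|$. The supremum is over the segment joining the two covariances.

Suppose $L$ is regular at $i$ and misses $\mathcal B_i$. As a function of $(V_j)_{j\in B_i}$, $D_i$ has Hessian of norm $\lesssim w_i(1+\sum_{j\in B_i}|V_j|^2)$. The stability property bounds $Eg_i^{1+c}$ along the segment. Thus (A.6) gives

$$|E_LD_i-E_0D_i|\lesssim p\sum_{j\in B_i}\varepsilon_j(L)^2,$$

which has mean $\lesssim p^2$.

The remaining sets $L$ have total probability $\lesssim p$, and $E_0D_i\le r$. It therefore suffices to bound their contribution to $E_1\log(1+w_i)$. Irregular sets contribute $\lesssim p^2$. If $L\cap\mathcal B_i=\{l\}$, interpolation and (A.6) give

$$E_L\log(1+w_i)\le E_{\{l\}}\log(1+w_i)+O\big(\varepsilon_i(L\setminus l)^2+\varepsilon_l(L\setminus l)^2\big).$$

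The last term contributes $\lesssim p^2$. The first contributes at most

$$E_0[w_l\log(1+w_i)]\le E_0[w_l\log(1+w_l)]+E_0[w_i\log(1+w_i)]\lesssim h_l+h_i .$$

Summing over $l\in\mathcal B_i$ and over $i$ proves the claim. ∎

**Transfer to target absent trials.** Fix $c$ as in (B.7), and set

$$\Xi=d_{\rm TD}-d_{\rm SM}+\theta,\qquad b=\tfrac c4\log N,\qquad\mathcal G=\{d_{\rm TD}>-b\},\qquad Y=\max(d_{\rm TD},-b).$$

Since $H$ increases with $p$, the following estimates hold uniformly when $p$ is replaced by any $t\in(0,p]$.

We have $Np^{2+c}\lesssim N^{-c/2}$, and $dP_0/dP_1\le N^{c/4}$ on $\mathcal G$. Eqs. (3.3) and (B.7) therefore give

$$E_0\big[(\Xi^2+|\nabla\Xi|_C^2)\mathbf 1_{\mathcal G}\big]\lesssim N^{-c/4}.\tag{C.3}$$

The Gaussian Poincaré inequality, (C.3) and Lemma C2 imply ${\rm Var}_0Y\lesssim\log N$. Also, $E_1d_{\rm TD}$ is a relative entropy and is nonnegative. Hence

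$$\mu:=E_0d_{\rm SM}-\theta=E_1d_{\rm TD}+O(H)\tag{C.4}$$

is bounded below.

For fixed $N$, $E_0Y$ is continuous in $t$ and tends to $0$ as $t\to0$. Suppose it equals $-b/2$ at some $t\le p$, for infinitely many $N$. At these values, $Y=-b/2+O_P(\sqrt{\log N})$ under $P_0$, and so $P_0(\mathcal G)\to1$. By (C.3) and Lemma C2, also $Y=\mu+O_P(1)$. This forces $\mu\to-\infty$, contradicting (C.4).

Thus $E_0Y>-b/2$ at $t=p$ for all large $N$. Chebyshev's inequality gives $P_0(\mathcal G)\to1$. By (C.3), $\Xi\to0$ in probability under $P_0$. Under $P_1$ this follows from (3.3).

**Performance.** Under $P_0$ we now have

$$d_{\rm TD}=\mu+(d_{\rm SM}-E_0d_{\rm SM})+o_P(1).\tag{C.5}$$

Since $P_0(d_{\rm TD}>y)\le e^{-y}$, the constant $\mu$ is also bounded above. So $d_{\rm TD}$ is tight under $P_0$, and

$${\rm PC}=1-\tfrac12E_0\min(1,e^{d_{\rm TD}})\tag{C.6}$$

stays bounded away from $1$.

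The rules $d_{\rm TD}>0$ and $d_{\rm SM}>\theta$ disagree only if $|d_{\rm TD}|\le|\Xi|$. For any $\epsilon>0$, their accuracies therefore differ by at most $e^\epsilon-1+P_0(|\Xi|>\epsilon)+P_1(|\Xi|>\epsilon)$. This proves (b).

By (C.4), $E_1d_{\rm TD}$ is bounded. Since $P_1(d_{\rm TD}<-y)\le e^{-y}$, it follows that $d_{\rm TD}$ is tight under $P_1$. Equivalently, $e^{d_{\rm TD}}$ is uniformly integrable under $P_0$. Hence

$$Ee^{D}=1\quad\text{for every subsequential limit in law }D\text{ of }d_{\rm TD}\text{ under }P_0.\tag{C.7}$$

If $H\to0$, then (C.5) and Lemma C2 show that every such limit is constant. By (C.7) it is zero. This proves (a).

### C.3 Diverging $H$

By passing to subsequences, it suffices to treat two cases.

**The case $Np^2\to\infty$.** Let $Y=\sum_i\big((\zeta_i')^4-6(\zeta_i')^2+3\big)$. Then $E_0Y=0$, and Lemma C1 gives ${\rm Var}_LY\lesssim N$ for all $L$. By (A.6),

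$$E_LY=3\sum_i({\rm Var}_L\zeta_i'-1)^2\ge3\sum_{i\in L}(1-\lambda_i')^2-O\Big(\sum_{i\in L}\varepsilon_i(L\setminus i)^2\Big).$$

The last sum has mean $\lesssim Np^2=o(Np)$. So $E_LY\gtrsim Np\gg\sqrt N$ with probability tending to one. Chebyshev's inequality gives a test with vanishing error.

**The case $Np^2\lesssim1$.** For $i\in\mathcal H$, let $a_i=(1-1/\lambda_i)/2$ and define

$$Y_i=\min(1,pe^{a_i\zeta_i^2}),\qquad\varphi_i(v)=E\min(1,pe^{a_ivZ^2}),\qquad Y=\sum_{i\in\mathcal H}Y_i .$$

Then $p\varphi_i(\lambda_i)=h_i$ and $E_0Y_i^2\le\sqrt{\lambda_i}\,h_i$. Differentiation gives $0\le\varphi_i'\le1/2$. Since $a_i$ is bounded away from $1/2$, both $\varphi_i$ and $\varphi_i'$ are $\lesssim p$ on $[0,1]$.

Let $v_i={\rm Var}_L\zeta_i$ and $D_\pm=\sum_{i\in\mathcal H}(\varphi_i(v_i)-\varphi_i(1))_\pm$. Then $E_LY-E_0Y=D_+-D_-$. By (A.6),

$$D_-\lesssim p\sum_i\varepsilon_i(L)^2\lesssim p|L|=O_P(1),$$

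$$D_+\ge\sum_{i\in L\cap\mathcal H}\varphi_i(\lambda_i)-O\Big(p|L|+\sum_{i\in L}\varepsilon_i(L\setminus i)^2\Big)=(1+o_P(1))H .$$

The last step holds because the first sum has mean $H-O(1)$ and variance at most $H$, while the error term has bounded mean.

Couple $\zeta_i=\sqrt{v_i}\,Z$ under $P_L$ with $\zeta_i=Z$ under $P_0$. Since $Y_i\in[0,1]$ increases with $|\zeta_i|$,

$$E_LY_i^2\le E_0Y_i^2+2(\varphi_i(v_i)-\varphi_i(1))_+.$$

Lemma C1 then gives ${\rm Var}_LY\lesssim H+D_+$ and ${\rm Var}_0Y\lesssim H$. By Chebyshev's inequality, the test $Y>E_0Y+H/2$ has vanishing error. This proves (c). ∎

## Appendix D. Thresholds and psychometric functions

### D.1 Proof of Corollary 3

(a) If $\lambda$ stays below and away from $2$, then $h_i\asymp p^2$. If it stays above and away from $2$, split the integral defining $h_i$ at $Z^2=2\log(1/p)/(\lambda-1)$. Both parts have order $p^{\lambda/(\lambda-1)}(\log1/p)^{-1/2}$. In either case $H\asymp1$ at $n=n^*$. Since $H/p$ increases with $p$, Theorem 2 gives the threshold.

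(b) We have

$$\lambda_i=\max_{v\neq 0}\frac{v^TJ_{\{i\}}SJ_{\{i\}}v+v^T\Sigma_xv}{v^TSv+v^T\Sigma_xv}.$$

Adding the same nonnegative number to the numerator and denominator moves a quotient toward $1$. Thus $\lambda_i$ cannot increase when $\Sigma_x$ increases in the positive semidefinite order. At $\Sigma_x=0$, Eq. (3.4) gives $\lambda_i=S_{ii}(S^{-1})_{ii}=1/(1-R_i^2)$. The other claims follow from the estimates in (a), since $h_i$ increases with $\lambda_i$.

(c) First take $\Sigma_x=tI$. Then $u_i=Ce_i-\beta_Ne_i$, where $\beta_N=t+S_{ii}/2$. Hence

$$u_i^TKe_i=1-\beta_NK_{ii},\qquad u_i^TKu_i=\beta_N^2K_{ii}-t.$$

Since $\beta_N\to\beta$ and $K_{ii}\to k$, Eq. (3.4) gives (3.5). The shared noise changes only the eigenvalue at frequency zero. It therefore changes $K_{ii}$, $u_i^TKe_i$ and $u_i^TKu_i$ by $O(1/N)$. Monotonicity follows from the argument in (b). As $t\to0$, (3.5) tends to $\sigma_s^2$ times the average of $1/\hat S$, which equals $1/(1-R^2)$. ∎

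### D.2 Proof of Theorem 4(a)

Here $H\lesssim1$. By (C.1), the $g_i$ are bounded in $L^b(P_0)$ for some $b>2$. The Gaussian Poincaré inequality, (A.4), Lemma B2 and Hölder's inequality give

$${\rm Var}_0\Big(d_{\rm SM}-\sum_iw_i\Big)\lesssim Np^{2+c}+p^2\sum_iE_0\big[g_i^2\min(1,W_i)^2|U_i|^2\big]\to0 .$$

A Gaussian integral gives $E_0g_ig_j=\det(I-K\Delta_iK\Delta_j)^{-1/2}$. Hence ${\rm Var}_0\sum_iw_i=(r/p)^2d'^{\,2}$. This is bounded, again by the Poincaré inequality. Pass to a subsequence along which $d'\to d$.

We use the following case of Chatterjee (2009, Theorem 2.2). Let $\phi$ be a twice continuously differentiable function of a standard normal vector, with finite fourth moment and variance $\sigma^2>0$. Its total variation distance from a normal variable with the same mean and variance is at most

$$2\sqrt5\,\sigma^{-2}\,(E|\nabla\phi|^4)^{1/4}\,(E\|\nabla^2\phi\|^4)^{1/4}.$$

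Take $\phi=r\sum_i\chi(g_i)$. Here $\chi$ is smooth, equals the identity on $[0,\tau]$, is constant beyond $2\tau$, and satisfies $0\le\chi'\le1$. In the coordinates $C^{-1/2}\mathbf x$, for fixed $\tau$, Eq. (A.4) gives

$$|\nabla\phi|^2\lesssim r^2\sum_i|V_i|^2,\qquad\|\nabla^2\phi\|\lesssim r\max_i(1+|V_i|^2).$$

The two moment factors in Chatterjee's bound are thus $O(1)$ and $O(r\log N)$. So every limit in law of $\phi-E_0\phi$ is normal, possibly degenerate. Moreover,

$${\rm Var}_0\Big(\sum_iw_i-\phi\Big)\lesssim\max_iE_0\big[g_i^2|U_i|^2\mathbf 1_{g_i>\tau}\big],$$

which tends to zero as $\tau\to\infty$, uniformly in $N$. Hence $d_{\rm SM}-E_0d_{\rm SM}$ converges in law to $\mathcal N(0,d^2)$. By (C.5) and (C.7), $d_{\rm TD}$ converges to $\mathcal N(-d^2/2,d^2)$. Eq. (C.6) gives ${\rm PC}\to\Phi(d/2)$. ∎

### D.3 Proof of Theorem 4(b)

Let $\alpha_N=\lambda_1/(\lambda_1-1)$, which tends to $\alpha=\lambda/(\lambda-1)\in(1,2)$. Condition on $\zeta_1'$ in (C.1) and use the normal tail asymptotics. Uniformly in large $N$,

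$$P_0(g_1>y)\sim\kappa_N\,y^{-\alpha_N}(\log y)^{-1/2}\quad\text{as }y\to\infty,\qquad\kappa_N\asymp1.$$

It follows that $H\asymp1$ and $NP_0(w_1>y)\to\nu(y,\infty)$. Integrating the tail gives

$$\lim_{\epsilon\to0}\limsup_N\,NE_0\big[w_1\min(w_1,\epsilon)+w_1\mathbf 1_{w_1>1/\epsilon}\big]=0.\tag{D.1}$$

For fixed $\epsilon$, the event $w_i>\epsilon$ forces $\zeta_i^2\ge(2-o(1))\log N$. Let $\rho_{ij}=E_0\zeta_i\zeta_j$. The tail bound for $\zeta_i\pm\zeta_j$ gives, for $i\ne j$,

$$P_0(w_i>\epsilon,\ w_j>\epsilon)\le N^{-2/(1+|\rho_{ij}|)+o(1)}=o(1/N).\tag{D.2}$$

We first remove the pools. We have

$$0\le\log(1+w_i)-w_i\psi(W_i)\le\sum_{j\in B_i\setminus i}w_im_j .$$

If $w_i$ or $w_j$ is at most $\epsilon$, then $w_im_j\le w_i\min(w_i,\epsilon)+w_j\min(w_j,\epsilon)$. Otherwise $w_im_j\le\epsilon^{-1}+w_i\mathbf 1_{w_i>1/\epsilon}$. Eqs. (D.1) and (D.2) therefore show that $d_{\rm SM}-\sum_i\log(1+w_i)\to0$ in $L^1(P_0)$.

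Let $\chi_\epsilon(w)$ be $\log(1+w)$ times a smooth cutoff that is zero below $\epsilon$ and one above $2\epsilon$. By Lemma C1 and (D.1), the variance of $\sum_i[\log(1+w_i)-\chi_\epsilon(w_i)]$ vanishes as $N\to\infty$ and then $\epsilon\to0$.

To treat $\sum_i\chi_\epsilon(w_i)$ we use the normal comparison method (Leadbetter et al., 1983). Interpolate the covariance of $(\zeta_i,\zeta_i')_{i\le N}$ linearly to the identity. The diagonal blocks stay fixed, the off-diagonal blocks are $O(\omega_{ij})$, and (D.2) holds along the path. The gradient of $\chi_\epsilon(w_i)$ is $O\big((|\zeta_i|+|\zeta_i'|)\mathbf 1_{w_i>\epsilon}\big)$. By Gaussian interpolation and Hölder's inequality, the characteristic function of the sum, at any fixed argument, changes by at most

$$\sum_{i\ne j}\omega_{ij}\,N^{-2/(1+|\rho_{ij}|)+o(1)} .$$

Pairs with $|\rho_{ij}|\le0.1$ contribute $o(1)$, since $\sum_{i,j}\omega_{ij}\lesssim N^{3/2}$. There are $O(N)$ other pairs. They also contribute $o(1)$, since $|\rho_{ij}|$ is bounded away from $1$.

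For independent locations, $\sum_i\chi_\epsilon(w_i)$ converges in law to $\sum_k\chi_\epsilon(y_k)$ by the Poisson limit theorem. Its mean converges by (D.1). Letting $\epsilon\to0$, we find that $d_{\rm SM}-E_0d_{\rm SM}$ converges in law to $\ell-E\ell$.

Finally, $Ee^\ell=1$. Indeed, the exponential of each truncated sum defining $\ell$ has mean one. Its factor from points below $1$ is independent of the rest, and has second moment at most $\exp\int_0^1y^2d\nu<\infty$. Eqs. (C.5) and (C.7) now identify the limit of $d_{\rm TD}$ as $\ell$, and (C.6) gives the limit of ${\rm PC}$. ∎
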